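# Approximating bound-constrained quadratic programs beyond the ratio 2/π

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a possibly indefinite quadratic form in $n$ variables over $[-1,1]^n$. The rounding of Nesterov and Ye has expected error at most $\pi/2-1\approx0.571$, relative to the range of the objective. For each fixed $\delta>0$ we give a randomized polynomial-time rounding of the same semi-definite relaxation, in the real-number model, with expected relative error at most
$$1-\frac2\pi-c\,\theta^3-c_\delta\,n^{-1/3-\delta}.$$
Here $1-2/\pi\approx0.363$, the constants $c$ and $c_\delta$ are positive, and $\theta$ is the fraction of the range that lies below zero. For guarantees measured against the value of the relaxation, neither of the exponents $3$ and $1/3$ can be lowered.

**Key words.** Quadratic programming, semi-definite relaxation, approximation algorithm

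## 1 Introduction

Let $Q\ne0$ be a symmetric $n\times n$ matrix and let $e$ be the all-ones vector. We study the problem

$$\text{(QP)}\qquad \bar q:=\max\{\,q(x)=x^TQx:\ -e\le x\le e\,\}.$$

A linear term can be absorbed by one additional variable [21]. Write $\underline q$ for the minimum of $q$ on the same box. A feasible $x$ is an $\epsilon$-maximizer when $\bar q-q(x)\le\epsilon(\bar q-\underline q)$. Because $q(0)=0$, the number
$$\theta:=\frac{-\underline q}{\bar q-\underline q}$$
lies in $[0,1]$. It vanishes exactly when $Q\succeq0$, and it equals $1/2$ for bilinear objectives.

Nesterov [18] and Ye [21] used the hyperplane rounding of Goemans and Williamson [8] to obtain $\epsilon=\pi/2-1$, for the Boolean problem and for (QP) respectively. Nesterov [19] then estimated the optimal value with relative accuracy $12/37$. Friedland and Lim [7] proved a symmetric Grothendieck inequality with constant $\sinh(\pi/2)$. After a diagonal shift it gives $\bar q-\underline q\ge0.605(\bar s-\underline q)$, where $\bar s$ is the value of the relaxation.

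More is known when $Q\succeq0$. In that case $\epsilon=1-2/\pi$ is attainable [18], and Briët, Regev and Saket [3] showed that every smaller constant is NP-hard. Briët, de Oliveira Filho and Vallentin [2] lowered the error by a term of order $1/n$, and Hildebrand [10] by a term of order $n^{-1/2}$. These upper bounds discard a term that is nonnegative only because $Q\succeq0$.

In this paper we obtain, in expectation and for every $Q$,
$$\epsilon=1-\frac2\pi-c\,\theta^3-c_\delta\,n^{-1/3-\delta}$$
(Theorem 3). The leading constant is optimal by [3]. The second term beats it by a dimension-free amount whenever $\theta$ is bounded away from zero. The third improves the order $n^{-1/2}$ of [10] and needs no convexity. Both exponents are optimal for bounds measured against $\bar s$ (Theorem 4). We do not optimize $c$ and $c_\delta$, and the degree of the running time grows rapidly as $\delta\to0$.

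The first step is to show that the nonlinear part of hyperplane rounding is itself produced by a rounding, and remains so under small perturbations. It follows that an instance on which simple roundings gain little is almost convex after a diagonal shift. On such instances we gain by drawing the hyperplane from a non-Gaussian distribution.

## 2 Semi-Definite Relaxation and Rounding

The relaxation is

$$\text{(SDP)}\qquad \bar s:=\max\{\langle Q,Y\rangle:\ Y\succeq0,\ y_{ii}\le1\text{ for all }i\}\ \ge\ \bar q .$$

As in [21], we compute with real numbers, treat semi-definite programs as solved exactly, and allow Gaussian sampling. Write an optimal solution as $DXD$, where $D$ is diagonal with entries in $[0,1]$ and $X=V^TV$ for unit columns $v_1,\dots,v_n\in\Re^n$.

A *correlation matrix* is a positive semi-definite matrix with unit diagonal. We write $f[Y]$ for the entrywise image of $Y$ under $f$, $[Y]^m$ for its entrywise power, and $\circ$ for the entrywise product. The vector of signs of $x$ is $\sigma(x)$. Put
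$$\alpha=\frac2\pi,\qquad A(t)=\alpha\arcsin t,\qquad R(t)=\frac{\arcsin t-t}{\pi/2-1},$$
so that $A(t)=\alpha t+(1-\alpha)R(t)$. Let $\mathcal C$ be the convex hull of the matrices $\xi\xi^T$ with $\xi\in\{\pm1\}^n$. It is closed under $\circ$. If $z$ is a centered Gaussian vector whose covariance is a correlation matrix $Y$, then [8]
$$\mathrm E\,\sigma(z)\sigma(z)^T=A[Y]\in\mathcal C. \tag{1}$$

Let $H$ be $DQD$ with its diagonal set to zero, and put
$$h=\langle H,X\rangle,\qquad \tau=-\min_\xi\xi^TH\xi .$$
Then $q(D\xi)=\bar s-h+\xi^TH\xi$. If $H=0$, every $D\xi$ is optimal, so we assume $H\ne0$. Let $\Lambda$ be a diagonal matrix of least trace with $H+\Lambda\succeq0$, and define
$$B=\frac{H+\Lambda}{h+\operatorname{tr}\Lambda},\qquad w_i=(BX)_{ii},\qquad \mu=\min_\xi\xi^TB\xi .$$

**Proposition 1** *For $n\ge2$ and an absolute constant $C$,*

1. *$h\ge0$, $\tau>0$ and $h+\tau\le\bar s-\underline q$;*
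2. *$0\preceq B\preceq\operatorname{diag}(w)$, $\ \sum_iw_i=1$, and $\sum_jB_{ij}v_j=w_iv_i$ for all $i$;*
3. *$0\le\mu\le C\,\dfrac{\tau\log n}{h+\tau}$, and $\dfrac{\xi^TB\xi-\mu}{1-\mu}=\dfrac{\xi^TH\xi+\tau}{h+\tau}$ for every sign vector $\xi$.*

**Proof.** The matrix $DYD$ is feasible for every correlation matrix $Y$. Hence $X$ maximizes both $\langle H,Y\rangle$ and $\langle B,Y\rangle$ over correlation matrices, and $Y=I$ gives $h\ge0$. The function $\xi^TH\xi$ is nonzero and has mean zero, so $\tau>0$. Also $\underline q\le\bar s-h-\tau$. The second statement is duality and complementary slackness for $B$.

For a symmetric matrix with zero diagonal, the maximum over correlation matrices is at most $C\log n$ times the maximum over sign vectors [4, 17]. Apply this to $-H$ and use duality to get $\tau\le\operatorname{tr}\Lambda\le C\tau\log n$. The third statement follows from $\mu=(\operatorname{tr}\Lambda-\tau)/(h+\operatorname{tr}\Lambda)$. ■

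Fix $0<\delta\le1/10$. By adding dummy variables we may assume that $n$ exceeds any given constant depending on $\delta$. Let $g,g'$ be independent standard Gaussian vectors in $\Re^n$. The algorithm returns the best point $\hat x$ among the following feasible candidates.

**(a)** For $s=0$ and for each power of two $s\in[\frac1{4n},\frac12]$, put $\rho=1-s^2$ and
$$\xi^\rho=\sigma(\sqrt\rho\,V^Tg+sg').$$
The candidates are $D\xi^\rho$ and $D\,\mathrm E(\xi^\rho\mid g)$. These are roundings of the type studied by Feige and Langberg [6].

**(b)** If the hypothesis of Lemma 7 holds, apply Lemma 5 to the tensor constructed there, with $m=\lceil3/\delta\rceil$ and $\zeta=-n^{-\delta/3}$. This gives a polynomial map $b_\zeta$, and the candidate is
$$D\,\sigma\big(V^T(g+b_\zeta(g)+g')\big).$$

## 3 Approximation Analysis

We use Krivine's idea [14] of applying a power series to $X$ before rounding. The signs of its coefficients are found by contour integration, as in Haagerup [9].

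Let $\Omega$ be the disc $|t|<2$ with the real points $|t|\ge1$ removed. Call $f$ *regular* if it is even or odd, analytic on $\Omega$, real on $(-1,1)$, and extends continuously to the closed upper half-disc. Values on $[1,2]$ are limits from above, and $f_k$ denotes the $k$th Taylor coefficient at $0$. For example,
$$\arcsin(1+x)=\pi/2+\mathrm i\operatorname{arccosh}(1+x).$$

**Lemma 1** *If $f$ is regular and $k$ has the parity of $f$, then*
$$\Big|f_k-\frac2\pi\int_0^1\frac{\operatorname{Im}f(1+x)}{(1+x)^{k+1}}\,dx\Big|\le2^{-k}\max_{|t|=2}|f(t)| .$$
*In particular, $\operatorname{Im}f(1+x)=O(x^\nu)$ with $\nu>0$ implies $f_k=O(k^{-\nu-1})$.*

**Proof.** Apply Cauchy's formula on the boundary of $\Omega$. The jump across $[1,2]$ is $2\mathrm i\operatorname{Im}f$, and the two slits contribute equally. ■

**Lemma 2** *There are absolute constants $c_0,c>0$ with the following property. Let $f$ be regular and odd, with $f'(0)=0$, $|f|\le c_0$ on $\Omega$, and*
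$$|\operatorname{Re}f(1+x)|\le c_0x,\qquad|\operatorname{Im}f(1+x)|\le c_0\sqrt x\qquad(0\le x\le1).$$
*Then $G=\sin\frac\pi2(R+f)$ satisfies $G_k\ge ck^{-5/2}$ for odd $k\ge3$, and $(R+f)[X]\in\mathcal C$.*

**Proof.** Put $U=\frac\pi2(R+f)$. For $f=0$ this is $\frac{\pi}{\pi-2}(\arcsin t-t)$, and $\frac\pi{\pi-2}=2.7519\ldots$. Hence, for small $c_0$, we have $U(1+x)=\pi/2-a+\mathrm ib$ with
$$2.7x\le a\le2.8x,\qquad b\ge2.7\operatorname{arccosh}(1+x).$$
Thus $\operatorname{Im}G(1+x)=\sin a\,\sinh b$ is nonnegative on $[0,1]$. For $x\le1/2$ it is at least $\frac2\pi(2.7x)(2.7\sqrt{2x})\ge6.5x^{3/2}$.

On the upper half of the circle $|t|=2$,
$$\operatorname{Im}\arcsin t=\operatorname{arccosh}\tfrac{|t+1|+|t-1|}2\in[1.31,\,1.45],\qquad \operatorname{Im}t\in[0,2].$$
So $|\operatorname{Im}U|\le4$ for small $c_0$, and $|G|\le\cosh4<28$. Restrict the integral in Lemma 1 to $x\le2/(k+1)$, where $(1+x)^{k+1}\le \exp(2)$. This gives
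$$G_k\ge1.2(k+1)^{-5/2}-28\cdot2^{-k}\ge0.3(k+1)^{-5/2}\qquad(k\ge15\text{ odd}).$$

For $3\le k\le13$, first take $f=0$, so that $G=U-U^3/6+O(t^{15})$. In this range the odd coefficients of $\arcsin t-t$ are at least $231/13312>0.017$. The nonzero coefficients of its cube are $\frac1{216}$, $\frac1{160}$ and $\frac5{1344}+\frac9{3200}$, all below $0.007$. Since $\frac16(\frac\pi{\pi-2})^2<1.3$, these six $G_k$ are positive. By Cauchy's estimates they stay bounded away from zero for small $c_0$.

Finally, $G_1=0$ and $G(1)=1$. Therefore $G[X]$ is a correlation matrix and $|G|<1$ on $(-1,1)$. As $U(0)=0$, continuity gives $|U|\le\pi/2$ on $[-1,1]$. Hence $(R+f)[X]=A[G[X]]$, which lies in $\mathcal C$ by (1). ■

**Corollary 1** *The following matrices belong to $\mathcal C$:*

1. *$R[X]$;*
2. *$(1-c_1s)R[X]+c_1s\,R[\rho X]/R(\rho)$, where $0<s\le\frac12$, $\rho=1-s^2$, and $c_1>0$ is a small absolute constant;*
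3. *$(1+c_p)R[X]-c_pA^p[X]$ for each odd $p\ge3$, where $c_p>0$ depends only on $p$.*

**Proof.** The first statement is the case $f=0$.

For the second, take $f(t)=c_1s\,(R(\rho t)/R(\rho)-R(t))$. We have $R(\rho)\ge R(3/4)>0$ and
$$0\le\operatorname{Im}R(\rho+\rho x)\le\operatorname{Im}R(1+x)=O(\sqrt x).$$
The function $\operatorname{Re}\arcsin$ is convex on $[0,1]$ and constant beyond $1$. Hence
$$0\le\operatorname{Re}\arcsin(\rho+\rho x)-\arcsin\rho\le\frac{x\arccos\rho}{1-\rho}=O(x/s).$$
Since also $\operatorname{Re}R(1+x)=1+O(x)$, Lemma 2 applies.

For the third, take $f=c_p(R-A^p)$. From $A(1+x)=1+\mathrm i\alpha\operatorname{arccosh}(1+x)$ we get $\operatorname{Re}A^p=1+O(x)$ and $\operatorname{Im}A^p=O(\sqrt x)$. ■

This yields the dimension-free gain.

**Theorem 1** *Let $H_0$ be symmetric with $h_0=\langle H_0,X\rangle\ge0$. Suppose that $\tau_0\ge0$, $h_0+\tau_0>0$, and $\xi^TH_0\xi\ge-\tau_0$ for all sign vectors. Put*
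$$\vartheta=\frac{\tau_0}{h_0+\tau_0},\qquad E_\rho=\frac{\langle H_0,A[\rho X]\rangle+\tau_0}{h_0+\tau_0}-\alpha .$$
*Then $E_1\ge0$. If $\rho=1-s^2$ with $\vartheta/4\le s\le\vartheta/2$, then $\max(E_1,E_\rho)\ge c\vartheta^3$ for an absolute constant $c>0$.*

**Proof.** Scale so that $h_0+\tau_0=1$ and $\tau_0=\vartheta$. Then
$$E_\rho=-\alpha s^2h_0+(1-\alpha)\big(\langle H_0,R[\rho X]\rangle+\vartheta\big).$$
Corollary 1(1) gives $E_1\ge0$, so assume $\vartheta>0$. Corollary 1(2) gives
$$(1-\alpha)\big(\langle H_0,R[\rho X]\rangle+\vartheta R(\rho)\big)\ge-\frac{E_1}{c_1s}.$$
Now $(1-\alpha)(1-R(\rho))=\alpha(\arccos\rho-s^2)$ and $\arccos\rho\ge\sqrt2\,s$. Therefore
$$E_\rho+\frac{E_1}{c_1s}\ge\alpha(\sqrt2\,s\vartheta-s^2)\ge\frac{\alpha\vartheta^2}8 .$$
One of the two terms on the left is at least $\alpha\vartheta^2/16$. ■

We next prepare the gain that depends on $n$. From here through Theorem 2, implied constants may depend on $\delta$ and on the fixed parameters of each lemma. The notation $\tilde O$ also hides powers of $\log n$.

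Let $\gamma_2(K)$ be the least value of $\max_i\|p_i\|\max_j\|p'_j\|$ over all factorizations $K_{ij}=\langle p_i,p'_j\rangle$. We use these standard facts:

- $\gamma_2$ is a norm, it is submultiplicative under $\circ$, and it equals $1$ on correlation matrices.
- $\gamma_2(K)\le\sqrt n\max|K_{ij}|$.
- For blocks with disjoint rows and disjoint columns, $\gamma_2$ is the maximum over the blocks.

Proposition 1(2) and the Cauchy–Schwarz inequality give
$$|\langle B,K\rangle|\le\gamma_2(K). \tag{2}$$

**Lemma 3** *Let $W$ be a function of two unit vectors, either even in each or odd in each, and let $\nu>0$. Suppose that $\gamma_2\big((W(p_i,p'_j))\big)\le r^\nu$ whenever the unit vectors $p_i,p'_j$ all lie within distance $r$ of one unit vector. Then, uniformly in the integer $m\ge0$,*
$$\gamma_2\big((W(v_i,v_j)\,x_{ij}^m)\big)=\tilde O\big((m+1)^{-\nu/2}\big).$$

**Proof.** For $m=0$ take $r=2$. For $m\ge1$ use the pseudometric $d_{ij}=\min\|v_i\pm v_j\|$ and put $r=2\sqrt{(\ln n)/m}$. We have $|W(v_i,v_j)|\le d_{ij}^\nu$ and $|x_{ij}|\le\exp(-d_{ij}^2/2)$. So the entries with $d_{ij}>r$ are $O(m^{-\nu/2}/n)$, and any set of them contributes $O(m^{-\nu/2})$ to $\gamma_2$.

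We cluster the row indices by ball growing, as in [16]. Within a round, pick an available index. Grow a ball of available indices around it in steps of $2r$, until one more step would at most double its size. Make this ball a cluster, postpone the next shell to the following round, and repeat. Each cluster has radius at most $2r\log_2n$, and clusters of the same round are more than $2r$ apart. Each round clusters at least half of the remaining indices, so there are $O(\log n)$ rounds.

Pair each cluster of rows with all columns within distance $r$ of it. The blocks of one round have disjoint rows and disjoint columns. After sign changes of the vectors, the hypothesis bounds each block by $(r+2r\log_2n)^\nu$. Every entry outside the blocks has $d_{ij}>r$. Summing over the rounds proves the lemma. ■

We identify a homogeneous polynomial $P$ with its symmetric tensor. In $P(v^a,u^b)$ the arguments are repeated $a$ and $b$ times. Define
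$$F_{ij}(z)=\mathrm E\,\big[\operatorname{sign}(v_i^T(z+g'))\operatorname{sign}(v_j^T(z+g'))\big],\qquad K(P)_{ij}=P(\nabla)F_{ij}(0).$$
Call $P$ *$\beta$-small* if $\gamma_2\le\beta$ for every matrix obtained by evaluating $P$ at vectors of norm at most $1$, where each argument depends only on the row or only on the column. If $P$ is $\beta$-small, then $P^p$ is $\beta^p$-small. Indeed, its matrices are averages of entrywise products of $p$ matrices of $P$.

**Lemma 4** *Let $P$ have even degree $d\ge2$, and let $\psi(x)=\operatorname{erf}(x/\sqrt2)$. For odd $l<d$ and $t=x_{ij}$, put*
$$\omega_l=\tbinom{d-1}l\psi^{(d-l)}(0)\,\psi^{(l)}(0),$$
$$(W_l)_{ij}=P\big(v_i^{d-l},(v_j-tv_i)^l\big)+P\big(v_j^{d-l},(v_i-tv_j)^l\big).$$
*Then*
$$K(P)_{ij}=\sum_{l\text{ odd}}\omega_l\,(W_l)_{ij}\,(1-t^2)^{-l/2}\qquad(|t|<1), \tag{3}$$
*and $K(P)_{ij}=(W_l)_{ij}=0$ when $|t|=1$. If $P$ is $\beta$-small, then $\gamma_2(K(P))=\tilde O(\beta)$.*

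**Proof.** If $|t|=1$, then $F_{ij}$ is constant and $v_j=tv_i$. Otherwise let $y_{ij}=(v_j-tv_i)/\sqrt{1-t^2}$. On the hyperplane $v_i^Tz=0$, the signs of $v_j^Tz$ and $y_{ij}^Tz$ agree. Differentiating the product of signs and then taking the Gaussian average gives
$$\nabla F_{ij}(z)=v_i\,\psi'(v_i^Tz)\,\psi(y_{ij}^Tz)+v_j\,\psi'(v_j^Tz)\,\psi(y_{ji}^Tz).$$
Another $d-1$ derivatives at $0$ give (3), because $\psi$ is odd.

The function $W_l$ is odd in each of its two vectors. Suppose that all the vectors lie within $r\le2$ of a unit vector $o$, and put $u=v_j-v_i=(v_j-o)-(v_i-o)$. The matrix with entries $1-t=\|u\|^2/2$ has $\gamma_2\le2r^2$. Expand $W_l$ using
$$v_j-tv_i=u+(1-t)v_i,\qquad v_i-tv_j=-u+(1-t)v_j .$$
Each term containing $1-t$ has $\gamma_2=O(\beta r^{l+1})$. What remains is $P(v_i^{d-l},u^l)-P(v_j^{d-l},u^l)$. It telescopes into terms with $l+1$ arguments equal to $u$, so it obeys the same bound.

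Lemma 3 now gives $\gamma_2(W_l\circ[X]^{2m})=\tilde O(\beta(m+1)^{-(l+1)/2})$. The coefficient of $t^{2m}$ in $(1-t^2)^{-l/2}$ is $O((m+1)^{l/2-1})$. The last claim follows because $\sum(m+1)^{-3/2}$ converges. ■

A *flattening* of a tensor is a matrix obtained by splitting its indices into two nonempty groups. Call a tensor *bounded* if its order and the spectral norms of all its flattenings are $O(1)$. The next lemma is a multivariate Cornish–Fisher expansion; compare Davie [5]. We need its error term to be independent of $n$.

**Lemma 5** *Let $T$ be a bounded symmetric tensor of even order $k\ge2$, and fix $m\ge2$. In polynomial time one can compute polynomial maps $b_1,\dots,b_{m-1}:\Re^n\to\Re^n$ with the following property. For $|\zeta|\le1$, put $b_\zeta=\sum_p\zeta^pb_p$ and $\xi=\sigma(V^T(g+b_\zeta(g)+g'))$. Then, entrywise,*
$$\mathrm E\,\xi\xi^T=A[X]+\sum_{p=1}^{m-1}\frac{\zeta^p}{p!}K(T^p)+O(|\zeta|^m).$$

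**Proof.** Contract two bounded tensors along a nonempty set $E$ of indices, leaving each with at least one free index. We claim that the result is bounded. Split the free indices into nonempty groups $I$ and $J$. The two tensors can be numbered so that the first has a free index in $I$ and the second has one in $J$. Let $I_a,J_a$ be the free indices of tensor $a$. The flattening from $I$ to $J$ is the composition of the flattenings $I_1\to J_1\cup E$ and $E\cup I_2\to J_2$, each tensored with an identity. This proves the claim.

By induction, a connected network of $O(1)$ bounded tensors is bounded, provided that it has no loops and each tensor has a free index. Symmetrization also preserves boundedness.

For a bounded symmetric tensor $S$ of even order $d\ge2$, define the Wick polynomial
$$b^S(z)=\mathrm E\,S\big(\,\cdot\,,(z+\mathrm ig'')^{d-1}\big),$$
where $g''$ is another standard Gaussian vector. Extend this linearly to sums of tensors. With colons denoting Wick products,
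$$z^Tb^S(g+z)=\sum_{l=0}^{d-1}\tbinom{d-1}l:\!S(z^{d-l},g^l)\!: \tag{4}$$
and the mean of (4) is $S(z^d)$. For a unit vector $z$,
$$\mathrm E\,(z^Tb^S(g))^2=(d-1)!\,\|S(z,\cdot)\|_F^2=O(1).$$
By hypercontractivity [11, Ch. 5], each fixed moment of $z^Tb^S(g)$ is $O(1)$.

Let $b_p=b^{P_p}$, where the polynomials $P_p$ are still to be chosen. Shifting $g$ by $z$ gives the following identity of formal series in $\zeta$:
$$\mathrm E\exp\big(z^T(g+b_\zeta(g))\big)=\exp\Big(\tfrac12\|z\|^2+\sum_p\zeta^p\big(P_p(z)+C_p(z)\big)\Big). \tag{5}$$
Here $C_1=0$, and $C_p$ is a fixed linear combination of joint cumulants, of order at least two, of the variables $z^Tb_a(g+z)$ with $a<p$.

A joint cumulant of Wick polynomials is the sum over all connected, loop-free pairings of their Gaussian indices [20, Ch. 7]. By (4), each tensor in such a pairing keeps a free index, which is filled by $z$. Hence, if $P_1,\dots,P_{p-1}$ are sums of $O(1)$ bounded tensors of positive even order, so is $C_p$. Choose $P_1=2^{k/2}T$ and $P_p=-C_p$ for $1<p<m$. All orders are $O(1)$, so this takes polynomial time.

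By (5), for $f(\cdot)=\exp(z^T\cdot)$ we now have
$$\mathrm Ef(g+b_\zeta(g))\equiv\sum_{p<m}\frac{\zeta^p}{p!}\,\mathrm E\,P_1(\nabla)^pf(g)\pmod{\zeta^m}. \tag{6}$$
Integration by parts writes each coefficient on either side as $\mathrm E[f(g)\phi(g)]$, with a polynomial $\phi$ independent of $f$. Exponentials determine $\phi$, so (6) also holds for $f=F_{ij}$.

The function $F_{ij}$ depends only on the projection onto $\operatorname{span}(v_i,v_j)$, and its derivatives of each fixed order are uniformly bounded. The moment bounds above therefore make the Taylor remainder in (6) $O(|\zeta|^m)$. Finally, $\mathrm EF_{ij}(g+z)=F_{ij}(z/\sqrt2)$, so $\mathrm E\,P_1(\nabla)^pF_{ij}(g)=K(T^p)_{ij}$. ■

Now set
$$\beta=n^{-1/3},\qquad\eta=n^{-\delta/3},\qquad\Delta=\langle B,R[X]\rangle-\mu .$$
Corollary 1(1) gives $\Delta\ge0$. The matrix $M=\sum_iw_iv_iv_i^T$ has trace $1$. Let $\Pi$ project onto its eigenspaces with eigenvalues above $\beta$, so that $\operatorname{rank}\Pi\le1/\beta$. We will reduce to the case
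$$\langle B,R[X]\rangle\le n^{-1/20}\cdot n^{-1/20}=n^{-1/10}. \tag{7}$$
The coefficients of $R$ satisfy $R_m\ge cm^{-3/2}$ for odd $m\ge3$, and every $\langle B,[X]^m\rangle$ is nonnegative. Thus (7) and Cauchy–Schwarz give, for arbitrary vectors $p_i$,
$$\Big|\sum_{i,j}B_{ij}\langle p_i,v_j^{\otimes m}\rangle\Big|\le Cm\,n^{-1/20}\max_i\|p_i\|\qquad(m\ge3\text{ odd}). \tag{8}$$

The next lemma adapts the low-rank gain of [2, 10]. It compares with the true minimum $\mu$, and it needs only half of the weight to lie in a small subspace.

**Lemma 6** *If (7) holds and $\operatorname{tr}(\Pi M)\ge1/2$, then $\Delta\ge c\beta\eta^{5/2}$.*

**Proof.** Put $a_i=\|\Pi v_i\|^2$ and $S_m=\langle B,aa^T\circ[X]^m\rangle$. By Proposition 1(2) and Cauchy–Schwarz,
$$S_1\ge\Big(\sum_iw_ia_i\Big)^2\ge\frac14 .$$
Let $L$ be the least odd integer above $1/\eta$, and write $2a_ia_j=a_i^2+a_j^2-(a_i-a_j)^2$. By (8), the first two terms contribute $O(Ln^{-1/20})$ to $S_L$. For unit vectors within distance $r$ of a unit vector $o$, the number $\|\Pi v\|^2$ is within $2r$ of $\|\Pi o\|^2$. So Lemma 3 applies to $(a_i-a_j)^2/16$ with $\nu=2$, and the last term contributes $\tilde O(1/L)$. Hence $S_L\le1/8$ for large $n$.

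Let $U=\frac\pi2R$ and $\phi(t)=t-t^L$. For $0<\lambda\le1$, consider the matrix
$$Y=\sin\big[U[X]-\lambda\,aa^T\circ\phi[X]\big]=(\sin U)[X]+\sum_{p\ge1}\frac{\lambda^p}{p!}\,[aa^T]^p\circ f^{\langle p\rangle}[X],$$
where $f^{\langle p\rangle}=\phi^p\sin(U-p\pi/2)$ is an odd function. This matrix has unit diagonal.

The norm $\|f\|_*=\sup_k(k+1)^{5/2}|f_k|$ satisfies $\|f\tilde f\|_*\le C\|f\|_*\|\tilde f\|_*$. By Lemma 1 it is finite on $(1-t^2)\sin U$ and on $(1-t^2)\cos U$. Since $\phi=(1-t^2)(t+t^3+\dots+t^{L-2})$, we obtain
$$\|t^{2p}f^{\langle p\rangle}\|_*\le(CL^{5/2})^p .$$
For any $z$,
$$(a^Tz)^2=\Big\langle\Pi,\sum_iz_iv_iv_i^T\Big\rangle^2\le\beta^{-1}z^T[X]^2z .$$
Hence $0\preceq[aa^T]^p\preceq\beta^{-p}[X]^{2p}$. Together with Lemma 2, these bounds give
$$Y\succeq\sum_{k\ge3\text{ odd}}\Big(c-\big(\exp(C\lambda L^{5/2}/\beta)-1\big)\Big)(k+1)^{-5/2}[X]^k .$$
Thus $Y\succeq0$ when $\lambda$ is a small constant multiple of $\beta L^{-5/2}$.

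The functions $U$ and $\phi$ have the same sign on $[-1,1]$, so the arguments of the sine lie in $[-\pi/2,\pi/2]$. By (1),
$$A[Y]=R[X]-\alpha\lambda\,aa^T\circ\phi[X]\in\mathcal C .$$
Pairing with $B$ gives $\Delta\ge\alpha\lambda(S_1-S_L)\ge\alpha\lambda/8$. ■

**Lemma 7** *If $\operatorname{tr}(\Pi M)<1/2$, one can compute in polynomial time a bounded symmetric tensor $T$, of order $k$ divisible by $4$, whose flattening into two groups of size $k/2$ has norm at most $\beta$, and for which*
$$\Gamma:=\sum_iw_iT(v_i^k)\ge c\beta\eta .$$

**Proof.** Put $u_i=(I-\Pi)v_i$. Then $\sum w_i\|u_i\|^2\ge1/2$ and $\sum w_iu_iu_i^T\preceq\beta I$. Let $J_0$ be the set of $j$ with $\|u_j\|\ge1/2$ and $w_j\ge1/(8n)$. Its weight is at least $1/4-1/8=1/8$. For even $l$ put
$$d_l(j)=\sum_iw_i(u_i^Tu_j)^l .$$
On $J_0$ we have $4^{-l}/(8n)\le d_l(j)\le1$.

Let $N=\lceil6/\delta\rceil$. For each $j\in J_0$, some $k\in\{4,8,\dots,2^{N+1}\}$ satisfies $d_k(j)\ge\eta\,d_{k/2}(j)$. Otherwise $d_{2^{N+1}}(j)<n^{-2}$, which is false for large $n$. So one $k$ works on a set $J\subseteq J_0$ of weight at least $1/(8N)$. Define
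$$T=\sum_{j\in J}t_j\,u_j^{\otimes k},\qquad t_j=\frac{\beta w_j}{d_{k/2}(j)} .$$
Then $\Gamma=\sum_Jt_jd_k(j)\ge\beta\eta/(8N)$.

Let $\lambda_l$ be the spectral norm of $\big(\sqrt{t_it_j}\,(u_i^Tu_j)^l\big)_{i,j\in J}$. It is nonincreasing in $l$, because an entrywise product with a Gram matrix of vectors in the unit ball does not increase the spectral norm. From $t_j=O(\beta nw_j)$ we get $\lambda_1=O(\beta^2n)$. For $l=k/2$ the matrix is similar to the nonnegative matrix $\big(t_i(u_i^Tu_j)^{k/2}\big)$. The latter maps the positive vector $w|_J$ to a vector that is at most $\beta w|_J$, so $\lambda_{k/2}\le\beta$.

A flattening of $T$ with groups of sizes $l\le k-l$ has norm at most $\sqrt{\lambda_l\lambda_{k-l}}$. This is at most $\beta$ when $l=k/2$. In all cases it is at most $\sqrt{\lambda_1\lambda_{k/2}}=O(\sqrt{\beta^3n})=O(1)$. ■

These lemmas combine as follows.

**Theorem 2** *Let $\kappa=n^{-1/3-\delta}$, with $n$ large enough in terms of $\delta$. One of the random sign vectors $\xi$ used in (a) or (b) satisfies*
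$$\mathrm E\,\xi^TH\xi+\tau\ge(\alpha+\kappa)(h+\tau).$$

**Proof.** Since $H$ has zero diagonal, $\mathrm E\,(\xi^\rho)^TH\xi^\rho=\langle H,A[\rho X]\rangle$. If $\tau\ge n^{-1/9}(h+\tau)$, Theorem 1 gives a gain of $cn^{-1/3}\ge\kappa$, and we are done.

Otherwise $\mu=\tilde O(n^{-1/9})$. By Proposition 1(3), it is enough to achieve
$$\mathrm E\,\xi^TB\xi\ge\alpha+(1-\alpha)\mu+\kappa . \tag{9}$$
The choice $\rho=1$ has value $\langle B,A[X]\rangle=\alpha+(1-\alpha)(\mu+\Delta)$. We may therefore assume $\Delta\le3\kappa$, and then (7) holds. Since $\kappa=\beta\eta^3$, Lemma 6 forces $\operatorname{tr}(\Pi M)<1/2$.

Take $T$ from Lemma 7. Contracting $T$ with at least $k/2$ vectors from the unit ball leaves a tensor of Frobenius norm at most $\beta$. Hence $T$ is $\beta$-small. Put $K=K(T)$, and let $Z_\pm\in\mathcal C$ be the matrix $\mathrm E\,\xi\xi^T$ of Lemma 5 for $\zeta=\pm\eta$ and $m=\lceil3/\delta\rceil$. Lemmas 4 and 5 give
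$$\gamma_2\big(Z_\pm-A[X]\mp\eta K\big)=\tilde O(\beta^2)+O(\sqrt n\,\eta^m)=O(\kappa). \tag{10}$$
It remains to evaluate $\langle B,K\rangle$.

We first remove the singularities of (3). For each fixed $p\ge1$, the matrix $Z_\pm\circ A^{2p}[X]$ lies in $\mathcal C$. By (2) and (10),
$$\mu\le\langle B,A^{2p+1}[X]\rangle\pm\eta\,\langle B,K\circ A^{2p}[X]\rangle+O(\kappa).$$
Corollary 1(3) bounds the first term on the right by $\mu+O(\Delta)$. Using both signs, we find $\eta\,\langle B,K\circ A^{2p}[X]\rangle=O(\kappa)$. With $\chi=(1-A^2)^{2k}$, it follows that
$$\eta\,\langle B,K\rangle=\eta\,\langle B,K\circ\chi[X]\rangle+O(\kappa). \tag{11}$$

For odd $l<k$, the function $\chi(t)(1-t^2)^{-l/2}$ is regular and even, and it is $O(x^{5/2})$ at $t=1+x$. Its Taylor coefficients satisfy $\chi_{l,0}=1$ and, by Lemma 1, $\chi_{l,r}=O(r^{-7/2})$. Expanding (3) gives
$$\langle B,K\circ\chi[X]\rangle=2\sum_{l\text{ odd}}\ \sum_{r\text{ even}}\ \sum_{a=0}^l\omega_l\,\chi_{l,r}\tbinom la(-1)^{l-a}\,S(a,l-a+r),$$
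where
$$S(a,p)=\sum_{i,j}B_{ij}\,T(v_i^{k-a},v_j^a)\,x_{ij}^p .$$
In every term $a+p$ is odd and $a\le k-1$.

If $a\le k/2$, then $T(v_i^{k-a},v_j^a)x_{ij}^p$ is the inner product of $v_j^{\otimes(a+p)}$ with a vector of norm at most $\beta$ that depends only on $i$. If $a>k/2$, it is the inner product of $v_i^{\otimes(k-a+p)}$ with such a vector depending only on $j$. So (8) gives
$$S(a,p)=O\big((p+1)\beta n^{-1/20}\big),$$
except when $(a,p)$ is $(1,0)$, $(0,1)$ or $(k-1,0)$.

By Proposition 1(2), each of these three sums equals $\Gamma$. The first two occur only for $l=1$ and $r=0$, with opposite signs, so they cancel. The third occurs only for $l=k-1$ and $r=0$. Since $4$ divides $k$, we have $\omega_{k-1}=-\alpha(k-3)!!$. Hence
$$\langle B,K\circ\chi[X]\rangle=-2\alpha(k-3)!!\,\Gamma+O(\beta n^{-1/20})\le-c\beta\eta,$$
where we used $\eta\ge n^{-1/30}$. Combining this with (10) and (11),
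$$\langle B,Z_-\rangle\ge\alpha+(1-\alpha)\mu+c\beta\eta^2-O(\beta\eta^3).$$
This proves (9) for candidate (b). ■

We arrive at the main result.

**Theorem 3** *There is an absolute constant $c>0$, and for each $\delta\in(0,1/10]$ a constant $c_\delta>0$, such that the algorithm of Section 2 satisfies, for every symmetric $Q\ne0$,*
$$\mathrm E\,q(\hat x)-\underline q\ \ge\ \Big(\frac2\pi+c\,\theta^3+c_\delta\,n^{-1/3-\delta}\Big)(\bar s-\underline q). \tag{12}$$
*In particular,*
$$\frac{\bar q-\mathrm E\,q(\hat x)}{\bar q-\underline q}\ \le\ 1-\frac2\pi-c\,\theta^3-c_\delta\,n^{-1/3-\delta}.$$

**Proof.** Padding with dummy variables affects only $c_\delta$, so let $n$ be large. Theorem 2 and Proposition 1(1) give
$$\bar s-\mathrm E\,q(\hat x)\le(1-\alpha-\kappa)(h+\tau)\le(1-\alpha-\kappa)(\bar s-\underline q).$$
So the ratio in (12) exceeds $\alpha$ by at least $\kappa$.

The candidate $x=D\,\mathrm E(\xi^\rho\mid g)$ has $\mathrm E\,xx^T=DA[\rho X]D$, including the diagonal. This follows from (1) with two independent copies of $g'$. Apply Theorem 1 with $H_0=DQD$, $h_0=\bar s$ and $\tau_0=-\underline q$. Its first assertion gives $\bar q-\underline q\ge\alpha(\bar s-\underline q)$, so $\vartheta\ge\alpha\theta$. If $\vartheta\ge1/n$, step (a) tries some $s\in[\vartheta/4,\vartheta/2]$, and the gain is at least $c\vartheta^3$. If $\vartheta<1/n$, the gain $\kappa$ already exceeds $\vartheta^3$.

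Averaging the two lower bounds on the gain proves (12). The second inequality follows from $\bar s\ge\bar q$. ■

## 4 Sharpness of the Exponents

No feasible point has value above $\bar q$. The next theorem therefore limits every bound of the form (12), whatever the rounding. The first example is a sampled version of Grothendieck's; see [1]. The second adds a triangle inequality for Gaussian rotations, as used in [13], to a Gaussian instance of the kind studied in [12].

**Theorem 4**

1. *For every $n\ge2$ there is an instance with $\theta=0$ and $\dfrac{\bar q-\underline q}{\bar s-\underline q}\le\dfrac2\pi+O(n^{-1/3})$.*
2. *For every $\theta\in(0,0.3]$ there is an instance with this value of $\theta$ and $\dfrac{\bar q-\underline q}{\bar s-\underline q}\le\dfrac2\pi+3\theta^3$.*

**Proof.** For the first statement, let $Q$ be the Gram matrix of $n$ independent uniform unit vectors $p_i\in\Re^r$, where $r=\lceil n^{1/3}\rceil$. Then $\underline q=0$, $\bar s\ge\langle Q,Q\rangle\ge n^2/r$, and
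$$\sqrt{\bar q}=\max_{\|u\|=1}\sum_i|p_i^Tu| .$$
We have $\mathrm E|p_i^Tu|\le\sqrt{\alpha/(r-1)}$. By symmetrization and the contraction principle [15, Ch. 4], the expected maximum exceeds $n\,\mathrm E|p_1^Tu|$ by at most $2\,\mathrm E\|\sum\pm p_i\|\le2\sqrt n$. Some outcome therefore satisfies
$$\bar q/\bar s\le\Big(\sqrt{\alpha r/(r-1)}+2\sqrt{r/n}\Big)^2=\alpha+O(n^{-1/3}).$$

For the second statement, put $\lambda=\alpha\theta$ and $a=4\lambda<\pi/4$. Work in $L^2$ of the standard Gaussian measure on $\Re^d$. Let $\Pi_1$ project onto the linear functions, and let
$$N_af(z)=\mathrm Ef(z\cos a+g\sin a),\qquad N=2N_a-N_{2a}.$$
The eigenvalues of $N$ are $2\cos^ka-\cos^k2a\ge0$. For $f:\Re^d\to[-1,1]$ define
$$q(f)=\|\Pi_1f\|^2-\lambda\langle f,Nf\rangle .$$
With $f_j=f(g\cos ja+g'\sin ja)$, we have $\langle f,Nf\rangle=\mathrm E(f_0f_1+f_1f_2-f_0f_2)\le1$. So the minimum of $q$ is $-\lambda$, attained at $f\equiv1$.

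The function $f_*=\operatorname{sign}z_1$ has $\langle f_*,N_af_*\rangle=1-2a/\pi$. Hence $\langle f_*,Nf_*\rangle=1$ and $q(f_*)=\alpha-\lambda$. We show that this is the maximum. Given $f$, rotate so that $\Pi_1f=bz_1$ with $b\ge0$, and put
$$m=\mathrm E\,|z_1||f_*-f|=\sqrt\alpha-b .$$
Then $b^2\le\alpha-\sqrt\alpha\,m$. Moreover,
$$|Nf_*|=|2\psi(z_1\cot a)-\psi(z_1\cot2a)|\le2\sqrt\alpha\,|z_1|/a .$$
Since $N\succeq0$, we get
$$\langle f,Nf\rangle\ge1-2\langle f_*-f,Nf_*\rangle\ge1-4\sqrt\alpha\,m/a .$$
Because $a=4\lambda$, it follows that $q(f)\le\alpha-\lambda$.

The vector field $v(z)=z/\|z\|$ is within $o(1)$ of $z/\sqrt d$ in $L^2$ as $d\to\infty$. So the sum of $q$ over its coordinates tends to
$$1-\lambda(2\cos a-\cos2a)>1-\lambda(1+a^2).$$
Take $d$ large. Restrict $q$ to functions that are constant on the cells of a sufficiently fine finite partition refining the sign of $z_1$. This is an instance of (QP) with $\underline q=-\lambda$ and $\bar q=\alpha-\lambda$, so it has the prescribed $\theta$. The Gram matrix of the cell averages of $v$ is feasible for (SDP), and it gives $\bar s-\underline q\ge1-16\lambda^3$. The ratio is therefore at most $\alpha/(1-16\lambda^3)\le\alpha+3\theta^3$. ■

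We do not know whether the factor $n^{-\delta}$ can be removed from (12).
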